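# CorgiPile with Write-Back: How Many Epochs Make a Full Data Shuffle?

Claude

*Autonomous unpublished manuscript*

## Abstract

CorgiPile feeds stochastic gradient descent (SGD) from block storage by reading blocks in random order and shuffling $n$ of them at a time in memory. If each shuffled buffer is written back in place, the dataset becomes more random with every epoch. We determine when the result becomes a full shuffle.

For a dataset of $m$ tuples in blocks that are not too small, the total variation distance between the order of epoch $t$ and a uniform permutation is governed by the single factor $m/n^{t-1/2}$. For fixed $t\ge2$, the distance tends to zero if and only if $n\gg m^{2/(2t-1)}$. Thus the second epoch needs a buffer of $n\gg m^{2/3}$ blocks and the third needs $n\gg m^{2/5}$. The block size does not enter these thresholds. When the buffer grows more slowly than any power of $m$, the shuffle has a cutoff at $\log m/\log n$ epochs. The proof writes the shuffle as an average of tensor powers of small random matrices.

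## 1 Introduction

Analyses of SGD usually assume that the training tuples arrive in random order, while secondary storage is efficient only when whole blocks are read. Xu et al. [1] proposed CorgiPile to reconcile the two. A dataset of $m$ tuples is stored in $N$ blocks of size $b$. An epoch reads the blocks in random order, $n$ at a time, and shuffles the tuples of each buffer load. The convergence bound in [1] depends on a factor $h_D$, which measures how clustered the blocks are.

**Writing the Buffer Back.** CorgiPile never changes the blocks, so two tuples stored together share a buffer load in every epoch. Writing each shuffled load over the blocks it came from removes this defect and needs no extra disk space. Livne et al. [2] suggested such a pass as an in-place variant of the preprocessing step of their algorithm Corgi².

**What Is Known and What Is Missing.** For a version that samples with replacement, [2] shows that one pass replaces $h_D$ by at most $1+h_D/n$ in expectation. This controls one second moment. It does not allow an arbitrary guarantee for fully shuffled data to be carried over, since that requires control of all $m$ tuples jointly. Joint control is difficult for two reasons. The shuffle is not invariant under conjugation, so its eigenvalues are not character ratios. Also, the answer is often a small integer, so a proof that loses one epoch misses the threshold.

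**Our Contributions.** We study the following question.

> *After how many epochs does CorgiPile with write-back deliver the tuples in an order that no statistical test can tell from a full shuffle?*

**C1. An Upper Bound for the Whole Permutation.** The order of epoch $t$ is within distance $C^t m/n^{t-1/2}+C/n$ of uniform, under a mild lower bound on $b$ (Theorem 1).

**C2. A Matching Lower Bound.** One explicit test detects the original blocks until the same threshold (Theorem 2). This gives the exact order of the buffer size needed for each fixed epoch, and a cutoff when many epochs are needed.

**C3. A Method.** We express the shuffle through tensor powers of randomly weighted adjacency matrices of the graph that links consecutive buffer loads. A regularity lemma controls the singular values of these matrices for all bounded weights at once.

**Overview.** Section 2 defines the distance to a full shuffle. Section 3 gives the algorithm and the results. Section 4 discusses related work and Section 5 concludes. The proofs follow the references.

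## 2 Preliminaries

### 2.1 Epochs of CorgiPile

The convergence analysis of [1] samples $n$ blocks afresh for each buffer load. The PyTorch and PostgreSQL implementations in [1] instead permute all block indices, so that an epoch reads every block once. We study the implemented version.

### 2.2 Distance to a Full Shuffle

Let $\sigma_t\in S_m$ map each tuple to its position in the order of epoch $t$. Define
$$d(t)=\max_{\mathcal E\subseteq S_m}\Big|\Pr[\sigma_t\in\mathcal E]-\frac{|\mathcal E|}{m!}\Big|,\qquad t_{\rm mix}(p)=\min\{t:d(t)\le p\}.$$
The order $\sigma_t$ can be coupled to equal a uniform permutation with probability $1-d(t)$. Suppose SGD is run on this order from an independently chosen initial model. Then every high-probability guarantee for *Shuffle Once*, for any objective, holds with its failure probability increased by at most $d(t)$.

## 3 CorgiPile with Write-Back

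**Notations and Definitions.**

- $N$ is the number of blocks, $b\ge2$ the block size, and $m=Nb$.
- $n\ge2$ is the number of blocks in the buffer, and $M=nb$.
- $g=N/n$ is the number of buffer loads per epoch, an integer with $g\ge2$.
- The positions $1,\dots,m$ are divided into consecutive *blocks* of size $b$ and consecutive *loads* of size $M$.
- $H\subset S_m$ is the group of permutations that map blocks to blocks.
- $K\subset S_m$ is the group of permutations that map each load to itself.
- $C$ and $c$ are positive absolute constants that may change between lines. Logarithms are natural.

### 3.1 The Algorithm

Each epoch draws a uniformly random order of the blocks and repeats four steps $g$ times.

1. (**Read**) Load the next $n$ blocks into the buffer.
2. (**Shuffle**) Permute the $M$ buffered tuples uniformly.
3. (**Update**) Pass them to SGD in this order.
4. (**Write**) Write them, in this order, over the $n$ blocks just read.

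The new blocks are the consecutive runs of $b$ tuples in the delivered order. Therefore
$$\sigma_t=k_th_t\cdots k_1h_1,$$
where the $h_j\in H$ and $k_j\in K$ are independent and uniform. In particular, $d(t)$ is nonincreasing.

**Intuition.** About $mb/2$ pairs of tuples start in a common block. Two tuples in one load are written to the same block with probability about $1/n$. In epoch $t$, the number of the original pairs that share a load therefore exceeds its mean under a full shuffle by roughly $mb/n^{t-1}$. Under a full shuffle this count has standard deviation of order $b\sqrt n$. The ratio is $m/n^{t-1/2}$, in which $b$ has cancelled. The main work is to show that no other test does better.

**Performance.** An epoch makes $N$ block reads and $N$ block writes. It uses the same buffer as CorgiPile.

### 3.2 Mixing Analysis

**Factor $\tau_t$.** Both bounds are stated in terms of
$$\tau_t=\frac{m}{n^{t-1/2}}.$$

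**Theorem 1 (upper bound).** *There are absolute constants $b_0$ and $C$ with the following property. If $t\ge3$ and $b\ge b_0$, or if $t=2$ and $b\ge\log n$, then*
$$d(t)\le C^t\tau_t+\frac Cn.$$

**Theorem 2 (lower bound).** *There is an absolute constant $C$ such that, for all $b,n,g\ge2$ and $t\ge1$,*
$$d(t)\ge C^{-t}\min\{1,\tau_t^2\}\qquad\text{and}\qquad d(t)\ge1-C^t\Big(\frac1{\tau_t}+\frac1{\sqrt g}\Big).$$

**Tightness.** The bounds meet both for a fixed number of epochs and for a growing number.

**Corollary 1.** *Fix $t\ge2$ and let $m\to\infty$, with $b$ as in Theorem 1. Then*
$$d(t)\to0\quad\Longleftrightarrow\quad n/m^{2/(2t-1)}\to\infty .$$
*If this ratio tends to $0$ and $g\to\infty$, then $d(t)\to1$.*

**Corollary 2.** *Let $n,g\to\infty$ with $\log n\le b\le N^{O(1)}$. For each fixed $p\in(0,1)$,*
$$t_{\rm mix}(p)=\left\lceil\frac{\log m}{\log n}+\frac12+O_p\Big(\frac{\log m}{\log^2n}\Big)\right\rceil.$$

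The error term is $o(1)$ when $\log n\gg\sqrt{\log m}$. When $n=m^{o(1)}$, the corollary gives a cutoff at $\log m/\log n$.

**Comparison to Corgi².** In-place Corgi² is one write-back pass followed by ordinary CorgiPile, so each of its training epochs has the law of $\sigma_2$. For $b\ge\log n$, such an epoch is asymptotically a full shuffle exactly when $n\gg m^{2/3}$. Iterating the recursion of [2] brings $h_D$ down to a constant in about $\log_n b$ passes. Uniformity takes about $\log_nN+\frac12$ further epochs.

**Comparison to dedicated shuffling.** Scattering tuples into random buckets gives an exact shuffle in about $\log_nN$ passes [3]. Write-back takes about $\log_nb+\frac12$ more passes, but it keeps the block sizes fixed and each pass is also a training epoch.

## 4 Related Work

**Data shuffling for SGD.** The closest works are [1] and [2]. A recent paper [4] uses limited independence and matrix transposition to match the expected convergence guarantees of random reshuffling with linear I/O cost. These guarantees concern moments and convergence rates. We are not aware of an earlier total variation threshold for iterated CorgiPile.

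**Shuffling in piles.** Nestoridi and White [5] shuffle piles perfectly and then cut the deck by a fixed amount. Goenka, Hermon and Schmid [6] prove cutoff for generalized Bernoulli–Laplace urn models. Olesker-Taylor [7] proves cutoff for rewiring perfect matchings, which corresponds to $b=2$ with one load per step. His argument uses a cycle structure special to pairs. Goodrich and Mitzenmacher [8] follow one card when $b=1$ and the regrouping is public, and Caputo, Quattropani and Sau [9] study the related block averaging process. For shuffles built from two-card switches, the Thorp shuffle has been shown to mix in logarithmically many rounds [10].

**Techniques.** The Fourier bound is due to Diaconis and Shahshahani (see [11]). We also use Talagrand's inequality [12], walk counting in the style of Füredi and Komlós [13], and the contraction argument of Maurer [14]. Lemma 4 is a spectral analogue of weak regularity [15]. Lemma 2 is a known Bernstein inequality [16], which we prove for completeness. Han and Niles-Weed [17] showed that a hidden permutation makes heterogeneous independent samples look nearly i.i.d. The first block permutation plays a similar role here.

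## 5 Conclusion

CorgiPile with write-back becomes a full shuffle when $n^{t-1/2}$ exceeds $m$, and counting surviving pairs detects the original blocks up to that threshold. Our constants are large and not optimized, so the results do not certify a particular finite dataset. The upper bound leaves out very small blocks and very small buffers. We also do not determine the limit of $d(t)$ when $\tau_t$ is of order one.

---

# Proofs of the Theorems

## A Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Singular values are $s_1\ge s_2\ge\cdots$. In any dimension, $J$ is the orthogonal projection onto constant vectors and $\Pi=I-J$. The falling factorial satisfies $(x)_j\ge(x/e)^j$ for integers $0\le j\le x$.

### A.1 Standard facts

The irreducible representations of $S_m$ are indexed by partitions $\mu$ of $m$. We call $m-\mu_1$ the *level* of $\mu$. For $a$ in the group algebra, let $a_\mu$ be its matrix in the unitary representation $\mu$, and put
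$$W_k(a)=\sum_{\mu\text{ of level }k}\dim\mu\,\|a_\mu\|_F^2.$$
The averages $P_H$ and $P_K$ over $H$ and $K$ act as orthogonal projections. Since $H$ is transitive on positions, $P_H$ vanishes at level 1.

**Fact 1** ([11]).

(a) A probability law $a$ is within total variation distance $\frac12\big(\sum_{k\ge1}W_k(a)\big)^{1/2}$ of uniform.

(b) The representation $(\mathbb C^m)^{\otimes k}$ contains only levels at most $k$. Let $\mathcal V_k$ be its subspace of functions supported on lists of $k$ distinct positions. A partition $\mu$ of level $k$ occurs $\dim\bar\mu$ times in $\mathcal V_k$, where $\bar\mu=(\mu_2,\mu_3,\dots)$. Moreover, $\dim\mu\le\binom mk\dim\bar\mu$.

(c) The sum of all transpositions acts on $\mu$ as the scalar $\sum_{(i,j)\in\mu}(j-i)$.

Let $\mathcal H_k$ be the level-$k$ part of $\mathcal V_k$. Summing over one coordinate is an equivariant map into $(\mathbb C^m)^{\otimes(k-1)}$, so it annihilates $\mathcal H_k$. Hence $\Pi^{\otimes k}$ is the identity on $\mathcal H_k$. By (b),
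$$W_k(a)\le(em/k)^k\,\|a|_{\mathcal H_k}\|_F^2.\tag{1}$$

**Fact 2** (Schur–Weyl duality [18] and Horn's inequality [19]). Let $S_m$ permute the factors of $(\mathbb C^g)^{\otimes m}$. Let $X$ be a $g\times g$ matrix, and put $\beta_i=s_i(X)^2$.

(a) On the $\mu$-isotypic component, $X^{\otimes m}$ has squared spectral norm $\prod_i\beta_i^{\mu_i}$ and squared Frobenius norm $\dim\mu\cdot\chi_\mu(\beta)$, where $\chi_\mu$ is the Schur polynomial.

(b) The polynomial $\chi_\mu$ is symmetric and homogeneous of degree $m$. It has nonnegative coefficients and degree at most $\mu_1$ in each variable. Also $\sum_\mu\dim\mu\cdot\chi_\mu(\beta)=(\sum_i\beta_i)^m$.

(c) If $X=\prod_jX_j$, then $\beta$ is log-majorized by $\hat\beta_i=\prod_js_i(X_j)^2$. Since $\chi_\mu$ is symmetric and convex in $\log\beta$, it follows that $\chi_\mu(\beta)\le\chi_\mu(\hat\beta)$.

**Fact 3** (Talagrand's convex distance inequality [12]). Let $\zeta\in\mathbb C^m$ have independent coordinates of modulus at most 3. If $\mathcal A$ is closed and convex with $\Pr[\zeta\in\mathcal A]\ge\frac12$, then $\mathbb E\exp(\operatorname{dist}(\zeta,\mathcal A)^2/144)\le2$.

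### A.2 Sums over a random permutation

Below, $\pi$ is uniform in $S_N$ and the $\varepsilon_l$ are independent uniform signs. We identify $\pi$ with its permutation matrix, and with the element of $H$ that moves blocks without changing their internal order.

**Lemma 1.** *Let $x_{l,l'}$ be vectors, put $S(\pi)=\sum_lx_{l,\pi(l)}$, and let $\Psi$ be convex. Then*
$$\mathbb E\Psi(S-\mathbb ES)\le\mathbb E\Psi\Big(4\sum_l\varepsilon_lx_{l,\pi(l)}\Big).$$

*Proof.* Let $\iota$ be a uniform involution with at most one fixed point. If $N$ is even, replace it by the identity with probability $1/N$. Each $\iota(l)$ is then uniform, so $\mathbb ES=\mathbb E_\iota S(\pi\iota)$. By Jensen's inequality, it suffices to bound $\mathbb E\Psi(S(\pi)-S(\pi\iota))$ for fixed $\iota$.

The difference is a sum, over the 2-cycles $(l\,l')$ of $\iota$, of the terms
$$x_{l,\pi(l)}+x_{l',\pi(l')}-x_{l,\pi(l')}-x_{l',\pi(l)}.$$
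Replacing $\pi$ by $\pi\circ(l\,l')$ negates this term and leaves the others unchanged. We may therefore insert independent signs. The result is a sum of four vectors, each distributed as $\sum_{l\in I}\varepsilon_lx_{l,\pi(l)}$ for some fixed set $I$. Apply convexity, and then Jensen's inequality to add the terms with $l\notin I$. ∎

**Lemma 2.** *If the entries of $\Gamma\in\mathbb C^{N\times N}$ sum to zero, then for $k\ge1$,*
$$\|\operatorname{tr}(\pi\Gamma)\|_{L^k}\le C\big(\sqrt{k/N}\,\|\Gamma\|_F+k\max|\Gamma_{ll'}|\big).$$

*Proof.* We may assume that $\Gamma$ is real. For $4|s|\max|\Gamma_{ll'}|\le1$, Lemma 1 gives
$$\mathbb Ee^{s\operatorname{tr}(\pi\Gamma)}\le\mathbb E\prod_l\big(1+16s^2\Gamma_{l,\pi(l)}^2\big)\le\exp\big(16es^2\|\Gamma\|_F^2/N\big).$$
For the last step, expand the product and note that $j$ prescribed values of $\pi$ have probability at most $(e/N)^j$. The moment bound follows by Chernoff's method. ∎

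### A.3 The weighted block graph

Suppose real numbers $c_j$ satisfy $|c_j|\le r^j$ for $j\ge1$. Give the angle $\varphi$ the nonnegative density $1+2\sum_jc_j(3r)^{-j}\cos j\varphi$ with respect to the uniform law. Then $3re^{i\varphi}$ has $j$-th moment $c_j$. Hence there are complex random variables $\zeta$ and $y$ with
$$|\zeta|=3,\quad\mathbb E\zeta=1,\quad\mathbb E\zeta^j=0\ \ (j\ge2);\qquad|y|=3e,\quad\mathbb Ey^j=\frac{M^j}{(M)_j}\ \ (j\le M).\tag{2}$$
Attach an independent copy of $\zeta$ to each position, and let $z\in\mathbb C^N$ be the vector of block averages.

Let $u(l)$ be the load containing block $l$. For $w\in\mathbb C^N$, define the $g\times g$ matrices
$$A_\pi(w)=\frac1n\sum_lw_l\,e_{u(\pi(l))}e_{u(l)}^{\top},\qquad A_\pi=A_\pi(\mathbf 1).$$
The matrix $A_\pi$ is doubly stochastic, and $\mathbb EA_\pi=J$. It describes an $n$-regular bipartite multigraph with one edge per block, in which $\pi$ matches the half-edges uniformly.

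**Lemma 3.** *Let the $w_l$ be independent of each other and of $\pi$, with mean zero and $|w_l|\le1$. For $r=\lceil\log g\rceil$ and an absolute constant $C_0$,*
$$\mathbb E\sum_is_i(A_\pi(w))^{2r}\le(C_0/n)^r.$$

*Proof.* The left side is at most $n^{-2r}$ times the expected number of closed walks of length $2r$, rooted on a given side, that use no edge exactly once.

Consider the graph formed by the edges of such a walk, and let $x\le r$ be its cycle rank. Call an edge *cyclic* if it is not a bridge of this graph. Each cyclic edge lies on one of $x$ fundamental cycles, so at most $2x$ cyclic edges meet any vertex. Classify the steps into five types:

1. crossing a bridge away from the root;
2. first crossing a cyclic edge, to a new vertex;
3. first crossing a cyclic edge, to a visited vertex;
4. crossing a cyclic edge again;
5. crossing a bridge toward the root.

There are at most $r$ steps of types 1–3, and for each we record one of $n$ half-edges. For type 4, we record one of at most $2x$ previously crossed cyclic edges. Type 5 needs no record, because it uses the edge by which the current vertex was first reached. Including the root and the types, there are at most $g\,5^{2r}n^r(2x+1)^{2r}$ codes. Given $\pi$, a code determines at most one walk.

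Fix a code, and expose $\pi$ only as decoding requires. There are exactly $x$ steps of type 3. Each requires an unexposed half-edge to be matched to one of at most $r$ visited vertices on the other side. Unvisited vertices have all their half-edges free, so this has conditional probability at most $r/g$.

Finally, $g\le e^r$ and $r/g\le2e^{-r/2}$, so
$$(2x+1)^{2r}(r/g)^x\le\big[2(2x+1)^2e^{-x/2}\big]^r\le C^r.$$
Summing over $x\le r$ proves the lemma. ∎

Put $\Delta_\theta(X)^2=\sum_i(s_i(X)-\theta)_+^2$. Then $\Delta_\theta(X)$ is the Frobenius distance from $X$ to the set of matrices of spectral norm at most $\theta$.

**Lemma 4 (regularity).** *For each $\delta\in(0,1]$ there is a function $\theta=\theta(\pi)$, with $\mathbb E\theta^2\le C/(\delta n)$, such that the following hold for every $\pi$.*

*(i) $\|A_\pi-J\|\le\theta$.*

*(ii) $\Delta_\theta(A_\pi(w))^2\le(1+\delta)\|w\|^2/N$ for all $w$ with $\max_l|w_l|\le1$.*

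*(iii) The variable $\eta=\Delta_{7\theta}(A_\pi(z)-J)$ satisfies $\|\eta^2\|_{L^k}\le Ck/m$ for all $k\ge1$.*

*The constants do not depend on $\delta$.*

*Proof.* By von Neumann's trace inequality, for $\gamma>0$,
$$\sup_B\big[2\operatorname{Re}\langle X,B\rangle-2\theta\|B\|_*-\gamma\|B\|_F^2\big]=\Delta_\theta(X)^2/\gamma.\tag{3}$$
Set $\theta_0=8\sqrt{C_0/n}$ and $\gamma=\delta/(1+\delta)$. Write $p(B)=2\theta_0\|B\|_*+\gamma\|B\|_F^2$ and $B_l=B_{u(\pi(l)),u(l)}$. The function
$$\phi(x)=\max_{0\le v\le1}\big[2v|x|-(1+\delta)v^2/g\big]$$
is 2-Lipschitz on $\mathbb C$, and $0\le\phi(x)\le g|x|^2/(1+\delta)$. For $\max_l|w_l|\le1$, we have
$$2\operatorname{Re}\langle A_\pi(w),B\rangle\le(1+\delta)\frac{\|w\|^2}N+\frac1n\sum_l\phi(B_l),\qquad\mathbb E\,\frac1n\sum_l\phi(B_l)\le\frac{\|B\|_F^2}{1+\delta}.$$
Applying (3) with coefficient 1 on $\|B\|_F^2$ gives, simultaneously for all such $w$,
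$$\Delta_{\theta_0}(A_\pi(w))^2\le(1+\delta)\frac{\|w\|^2}N+\Xi,\qquad\Xi=\sup_B\Big[\frac1n\sum_l\big(\phi(B_l)-\mathbb E\phi(B_l)\big)-p(B)\Big]\ge0.\tag{4}$$

**Bound of $\Xi$.** Lemma 1, applied to functions of $B$, gives
$$\mathbb E\Xi\le\mathbb E\sup_B\Big[\frac4n\sum_l\varepsilon_l\phi(B_l)-p(B)\Big].$$
Let the $\omega_l$ be independent and uniform on $\{\pm1,\pm i\}$. Then $|\phi(x)-\phi(x')|\le4\,\mathbb E|\operatorname{Re}\bar\omega_l(x-x')|$. For fixed $\pi$ and any function $f$,
$$\mathbb E\sup_B[f(B)+\varepsilon_l\phi(B_l)]=\tfrac12\sup_{B,B'}[f(B)+f(B')+\phi(B_l)-\phi(B'_l)]\le\mathbb E\sup_B[f(B)+4\operatorname{Re}\bar\omega_lB_l].$$
Here we moved the expectation outside the supremum and removed the absolute value by exchanging $B$ and $B'$. Applying this to each $l$ in turn, and using (3), yields
$$\mathbb E\Xi\le\gamma^{-1}\,\mathbb E\Delta_{\theta_0}(8A_\pi(\omega))^2\le\theta_0^2/\gamma.$$
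The last step uses Lemma 3 and $(x-1)_+^2\le x^{2r}$.

**Choice of $\theta$.** Define
$$\theta=\theta_0+\sqrt\Xi+2\,\mathbb E_z\|A_\pi(z)-J\|.$$
We have $A_\pi(z)-J=A_\pi(z-\mathbf 1)+(A_\pi-J)$. The first term has mean squared spectral norm at most $C/n$ by Lemma 3. So does the second, by Lemmas 1 and 3. Hence $\mathbb E\theta^2\le C/(\delta n)$.

Part (i) is Jensen's inequality. Part (ii) follows from (4), because a matrix of Frobenius norm at most $\sqrt\Xi$ can be absorbed into the spectral part.

For (iii), let $\mathcal A$ be the convex set of position weights of modulus at most 3 whose block averages $z'$ satisfy $\|A_\pi(z')-J\|\le\theta$. It has probability at least $\frac12$ by Markov's inequality. Take the point of $\mathcal A$ nearest to $\zeta$, and apply (ii) to $w=(z-z')/6$. Since $\|z-z'\|^2/N\le\operatorname{dist}(\zeta,\mathcal A)^2/m$, we obtain $\eta^2\le2\operatorname{dist}(\zeta,\mathcal A)^2/m$. Fact 3 completes the proof. ∎

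## B Proofs for CorgiPile with Write-Back

### B.1 Two tensor representations

Permutations within blocks belong to $K$. We may therefore take $h_2^{-1},\dots,h_t^{-1}$ to be independent uniform block permutations $\pi_2,\dots,\pi_t$. Conditionally on them, $\sigma_t^{-1}$ has law
$$a=P_HP_K\pi_2P_K\cdots\pi_tP_K.$$
Write $\theta_j=\theta(\pi_j)$. Sums and products over epochs run from $2$ to $t$.

**Lemma 5.** *Let $t\ge1$, $1\le k\le m$ and $\nu_k=\sqrt{k/n}+k/n$. With $C$ independent of $\delta$,*
$$\|a|_{\mathcal H_k}\|_F^{2/k}\le C^t\Big[\nu_k\prod_j\theta_j^2+\frac km\sum_j\prod_{i\ne j}\Big(\theta_i^2+\frac km\Big)\Big],\tag{5}$$
$$\|a|_{\mathcal H_k}\|_F^{2/k}\le C^t\nu_k\prod_j\Big(\theta_j^2+\frac km\Big).\tag{6}$$

*Proof.* Let $U:\mathbb C^N\to\mathbb C^m$ be the isometry that spreads a block evenly over its positions. Let $V:\mathbb C^g\to\mathbb C^N$ be the isometry that spreads a load evenly over its blocks, and put $E=UV$. Let $Z$ and $Y$ be independent diagonal matrices, of sizes $m$ and $g$, whose entries are independent copies of $\zeta$ and $y$. We claim that
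$$P_K=\mathbb E\,(ZEYE^*)^{\otimes k}\quad\text{on }\mathcal V_k.$$
Indeed, $(EE^*)^{\otimes k}$ sums a function over a product of $k$ loads and divides by $M^k$. If load $u$ occurs $k_u$ times, then by (2) the matrix $Y$ changes the divisor to $\prod_u(M)_{k_u}$. This is the size of the $K$-orbit. The matrix $Z$ removes all lists with a repeated position.

Use an independent pair $(Z_j,Y_j)$ for each factor $P_K$. On $\mathcal H_k$ we may insert $\Pi^{\otimes k}$ between any two factors of $a$. We also have
$$U^*\Pi=\Pi U^*,\qquad E^*\Pi=\Pi E^*,\qquad U^*ZU=\operatorname{diag}(z),\qquad E^*\pi ZE=A_\pi(z).$$
Consequently, for $f\in\mathcal H_k$,
$$(U^*)^{\otimes k}af=Q\,\mathbb E(RDE^*)^{\otimes k}f.$$
Here $Q=\mathbb E_\pi\pi^{\otimes k}$ is an orthogonal projection on $(\mathbb C^N)^{\otimes k}$, and
$$R=\Pi\operatorname{diag}(z_1)V,\qquad D=Y_1\prod_{j=2}^t\big[\Pi\,(A_{\pi_j}(z_j)-J)\,Y_j\big].$$

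In each product of $k$ blocks, $af$ is constant on the lists of distinct positions and zero elsewhere. If there are any such lists, they form a fraction at least $e^{-k}$ of the product. Thus $\|af\|^2\le e^k\|(U^*)^{\otimes k}af\|^2$, and by convexity
$$\|a|_{\mathcal H_k}\|_F^2\le e^k\,\mathbb E\|Q(RD)^{\otimes k}\|_F^2.\tag{7}$$

Fix the weights and any splitting $D=D'+D''$. Put $\Gamma'=RD'(RD')^*$ and $\Gamma''=RD''(RD'')^*$, so that $RD(RD)^*\preceq2\Gamma'+2\Gamma''$. The map
$$\Gamma\mapsto\operatorname{tr}(Q\Gamma^{\otimes k})=\mathbb E_\pi(\operatorname{tr}\pi\Gamma)^k$$
is monotone on positive semidefinite matrices. Hence
$$\|Q(RD)^{\otimes k}\|_F^{2/k}\le2\|\operatorname{tr}\pi\Gamma'\|_{L^k}+2\operatorname{tr}\Gamma''.$$
The matrix $R$ has spectral norm at most 3, rows of norm at most $6/\sqrt n$, and columns that sum to zero. So the entries of $\Gamma'$ sum to zero and have modulus at most $36\|D'\|^2/n$. Since $\Gamma'$ has rank at most $g$, also $\|\Gamma'\|_F\le9\sqrt g\,\|D'\|^2$. Lemma 2 gives
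$$\|Q(RD)^{\otimes k}\|_F^{2/k}\le C\big(\nu_k\|D'\|^2+\|D''\|_F^2\big).\tag{8}$$

By Lemma 4(iii), $A_{\pi_j}(z_j)-J=X_j'+X_j''$ with $\|X_j'\|\le7\theta_j$ and $\|X_j''\|_F=\eta_j$. The $\eta_j$ are independent, and $\|\eta_j^2\|_{L^k}\le Ck/m$. Let $D'$ be the product obtained by keeping only the $X_j'$. Telescoping gives
$$\|D'\|^2\le C^t\prod_j\theta_j^2,\qquad\|D''\|_F^2\le C^t\sum_j\eta_j^2\prod_{i\ne j}(\theta_i^2+\eta_i^2).$$
Now (7), (8) and Minkowski's inequality give (5). Taking $D'=D$ and $D''=0$ gives (6). ∎

Lemma 5 loses a constant factor per level, which is too much when $k$ is comparable to $m$. The next representation loses only a factor $e\sqrt b$ per block.

Identify a coset $K\sigma$ with the word in $\{1,\dots,g\}^m$ that lists the load of each tuple. This embeds the range of $P_K$ in the regular representation into $(\mathbb C^g)^{\otimes m}$. Right multiplication becomes permutation of the tensor factors, so isotypic components are preserved. We extend $P_K\pi P_K$ by zero on the remaining words.

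**Lemma 6.** *Fix $\pi$. Let $X$ be obtained from $A_\pi$ by multiplying its entries by independent uniform phases. Then*
$$P_K\pi P_K=\kappa\,\mathbb E[\psi X^{\otimes m}],$$
*where $\psi$ is a random scalar of modulus one and $0<\kappa\le\min\{(e\sqrt b)^N,(e\sqrt M)^{g^2}\}$.*

*Proof.* Put $x=MA_\pi$, an integer table with total $m$. The entry of $P_K\pi P_K$ between two words vanishes unless their table of joint letter counts is $x$. In that case it equals $\prod_{v,u}x_{vu}!/(M!)^g$.

Call the phases $\omega_{vu}$ and take $\psi=\prod\omega_{vu}^{-x_{vu}}$. Then $\mathbb E[\psi X^{\otimes m}]$ has the same support, with entries $\prod(x_{vu}/M)^{x_{vu}}$. Using $x!\le e\sqrt x\,(x/e)^x$ for $x\ge1$ and $M!\ge(M/e)^M$, the ratio $\kappa$ is at most $\prod_{x_{vu}>0}e\sqrt{x_{vu}}$. Each $x_{vu}$ is a multiple of $b$ and is at most $M$. Since $e\sqrt{bj}\le(e\sqrt b)^j$ for $j\ge1$, both bounds follow. ∎

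Every matrix $X$ in Lemma 6 equals $A_\pi(w)$ for some weights of modulus one. Therefore
$$\|X\|\le1,\qquad\|X\|_F^2=1+\|A_\pi-J\|_F^2,\qquad\Delta_\theta(X)^2\le1+\delta.\tag{9}$$

### B.2 Proof of Theorem 1

For a threshold $k_0$, write
$$\sum_{k\ge1}W_k(a)=\underbrace{\sum_{2\le k\le k_0}W_k(a)}_{\mathcal I_1}+\underbrace{\sum_{k>k_0}W_k(a)}_{\mathcal I_2}.$$
By convexity of total variation and Fact 1(a),
$$d(t)\le\mathbb E\min\big\{1,\sqrt{\mathcal I_1+\mathcal I_2}\big\}.\tag{10}$$

#### The case $t\ge3$

By (1) and (5), $W_k(a)\le\rho(k/m)^k$, where
$$\rho(x)=C_1^t\Big[\frac m{\sqrt n}\prod_j\theta_j^2+\sum_j\prod_{i\ne j}(\theta_i^2+x)\Big]$$
and $C_1\ge1$ does not depend on $\delta$. Choose an absolute $\epsilon>0$ such that $C_1^tt^2(2\epsilon)^{t-2}\le\frac14$ for all $t\ge3$. Set $\delta=\epsilon/40$ and $k_0=\epsilon m$. Choose $b_0$ so that $2\log(e\sqrt b)/b\le\epsilon/10$ for $b\ge b_0$.

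Now $\mathbb E\theta^2\le C_2/n$ for an absolute constant $C_2$. We may assume $C_2/n\le\epsilon$, since otherwise the theorem is trivial.

**Bound of $\mathcal I_1$.** The polynomial $\rho$ has nonnegative coefficients and leading term $C_1^t(t-1)x^{t-2}$. Let $\xi$ be the sum of its other terms at $x=\epsilon$. Then $\rho(x)\le\xi+x/(4\epsilon)$ for $0\le x\le\epsilon$. By independence of the $\theta_j$,
$$\mathbb E\xi\le C_1^tC_2^{t-1}\tau_t+C_1^t(t-1)\big[(\epsilon+C_2/n)^{t-2}-\epsilon^{t-2}\big]\le C^t\tau_t+C/n.$$
On the event $\xi\le\frac14$, we have $\rho(k/m)\le\frac12$ for $k\le k_0$. Hence
$$\mathcal I_1\le\sum_{k\ge2}2^{2-k}\Big(\xi+\frac k{4\epsilon m}\Big)^2\le C(\xi^2+m^{-2}).$$

**Bound of $\mathcal I_2$.** Put $q=t-1\ge2$ and $\vartheta_j=\theta_j^2/\delta$. Dropping $P_H$ from $a$ cannot decrease $\mathcal I_2$. Apply Lemma 6 to the $q$ factors $P_K\pi_jP_K$, obtaining matrices $X_j$, and set $\hat\beta_i=\prod_js_i(X_j)^2$.

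At level $k$, each monomial of $\chi_\mu$ has total degree at least $k$ in the variables other than the first. Fact 2 therefore gives
$$\mathcal I_2\le(e\sqrt b)^{2Nq}\,2^{-(q-1)\epsilon m}\,\sup\Big(\hat\beta_1+2^{q-1}\sum_{i\ge2}\hat\beta_i\Big)^m,\tag{11}$$
where the supremum is over all phases.

Let $\alpha_{j,i}=(s_i(X_j)-\theta_j)_+^2/(1+\delta)$. By (9), $\sum_i\alpha_{j,i}\le1$. These numbers decrease in $i$, so $\alpha_{j,i}\le\frac12$ for $i\ge2$. For every nonempty set $I$ of epochs, keeping one factor and bounding the others gives
$$\prod_{j\in I}\alpha_{j,1}+2^{q-1}\sum_{i\ge2}\prod_{j\in I}\alpha_{j,i}\le2^{q-|I|}.$$
Also $s_i(X_j)^2\le(1+\delta)^2(\alpha_{j,i}+\vartheta_j)$. Expanding the products yields
$$\hat\beta_1+2^{q-1}\sum_{i\ge2}\hat\beta_i\le(1+\delta)^{2q}\Big[\prod_j(1+2\vartheta_j)+g\prod_j(2\vartheta_j)\Big].\tag{12}$$

By Markov's inequality, both $\sum_j2\vartheta_j\le\delta q$ and $g\prod_j(2\vartheta_j)\le\delta$ hold except with probability at most
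$$C/n+g(C/n)^{t-1}\le C/n+C^t\tau_t.$$
When they hold, (12) is at most $e^{4\delta q}$. Since $q-1\ge q/2$, (11) then gives
$$\mathcal I_2\le\exp\Big(qm\epsilon\Big[\frac1{10}+\frac1{10}-\frac{\log2}2\Big]\Big)\le e^{-\epsilon m/4}.$$

Insert both bounds into (10), and use $\Pr[\xi>\frac14]\le4\,\mathbb E\xi$. This gives $d(t)\le C^t\tau_t+C/n$.

#### The case $t=2$

Take $\delta=1$, and write $\tau=\tau_2=gb/\sqrt n$. We may assume that $\tau$ is below a small absolute constant. Note that $n^{-1/2}\le\tau$ and $bg^2\le\tau^2n$.

**Bound of $\mathcal I_1$.** By (1) and (6), there is $C_3\ge1$ such that for $k\le n$,
$$W_k(a)\le\big(\xi+C_3\sqrt{k/n}\big)^k,\qquad\xi=C_3m\theta_2^2/\sqrt n.$$
Here $\mathbb E\xi\le C\tau$. Set $k_0=n/(4C_3)^2$. On the event $\xi\le\frac14$, summing as before gives $\mathcal I_1\le C(\xi^2+1/n)$.

**Bound of $\mathcal I_2$.** Since $a=(P_HP_K)(P_K\pi_2P_K)$,
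$$\mathcal I_2\le\max_{\text{level}(\mu)>k_0}\|(P_KP_HP_K)_\mu\|\cdot\sum_{k\ge0}W_k(P_K\pi_2P_K).$$
The assumption $b\ge\log n$ gives $\kappa\le e^{2bg^2}$ in Lemma 6. On the event $\xi\le\frac14$, we have $mg\theta_2^2\le g\sqrt n\le\tau n$. By (9) and Lemma 4(i), the second factor is at most
$$e^{4bg^2}(1+g\theta_2^2)^m\le e^{C\tau n}.$$

For the first factor, write $P_KP_HP_K=\mathbb E_\pi P_K\pi P_K$. Suppose $\|A_\pi-J\|_F^2\le\frac12$. Then (9) gives $s_1(X)\le1$ and $s_2(X)^2\le\frac34$. By Lemma 6 and Fact 2(a), $P_K\pi P_K$ has norm at most $e^{2bg^2}(3/4)^{k/2}$ at level $k$.

It remains to bound the probability that $\|A_\pi-J\|_F^2>\frac12$. Send the $N$ blocks to independent uniform loads. Conditioning on each load receiving $n$ blocks recovers the law of $A_\pi$. This event has probability at least $(N+1)^{-g}$, because it is the most likely count vector. Without the conditioning, the standard bound on the probability of a type and Pinsker's inequality, applied to each column, show that a given matrix $A$ has probability at most $\exp(-n\|A-J\|_F^2/2)$. There are at most $(n+1)^{g^2}$ possible matrices. So the probability in question is at most $e^{Cbg^2-n/4}$.

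Combining these estimates, for small enough $\tau$,
$$\mathcal I_2\le e^{C\tau n}\big[(3/4)^{k_0/2}+e^{-n/4}\big]\le2e^{-cn}.$$
Now (10) gives $d(2)\le C(\tau+n^{-1/2})\le C\tau$. ∎

### B.3 Proof of Theorem 2

Consider the indicators of "same block" and "same load" on unordered pairs of positions. Subtract their means. The resulting vectors have squared norms at least $mb/8$ and $mM/8$. Let $F$ and $G$ be the corresponding unit vectors.

Both sum to zero over the pairs containing any given position. They therefore lie in the irreducible representation $(m-2,2)$, which has dimension $m(m-3)/2$. Direct averaging gives $P_HF=F$, $P_KG=G$, and
$$P_KF=\sqrt\lambda\,G,\qquad P_HG=\sqrt\lambda\,F,\qquad\lambda=\frac{(b-1)(m-M)}{(M-1)(m-b)}\in\Big[\frac1{4n},\frac1n\Big].$$

Our test statistic is $\Phi(\sigma)=\langle\sigma F,G\rangle$. Under the uniform law it has mean zero and variance $2/(m(m-3))$, by Schur orthogonality. With $T=2t-1$,
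$$\mathbb E\Phi(\sigma_t)=\lambda^{T/2}\ge C^{-t}\tau_t/m,\qquad\mathbb E\Phi(\sigma_t)^2=\langle(P_KP_H)^t(F\otimes F),G\otimes G\rangle=\sum_{k=0}^4\mathcal J_k.$$
Here $\mathcal J_k$ is the contribution of level $k$. We have $\mathcal J_0=2/(m(m-3))$ and $\mathcal J_1=0$. By (6) with $t=1$,
$$\|(P_HP_K)_\mu\|\le Cn^{-k/4}\quad\text{at levels }1\le k\le4.\tag{13}$$
Since $F\otimes F$ is $H$-invariant, $(P_KP_H)^t$ acts on it as $T$ alternating projections. Each of them contracts level $k$ by the factor in (13).

**Bound of $\mathcal J_2+\mathcal J_3$.** Let $\mathcal L=\frac1m\sum_{x<x'}(1-(x\,x'))$. By Fact 1(c), $\mathcal L$ acts as $k+O(1/m)$ on each irreducible representation of level $k\le4$.

For $X\in\{F,G\}$, put $r_{xx'}=1-\langle(x\,x')X,X\rangle$. The pairs meeting $\{x,x'\}$ carry at most $4/m$ of the squared norm of $X$, so $0\le r_{xx'}\le8/m$. Hence
$$\langle\mathcal L(X\otimes X),X\otimes X\rangle=\frac1m\sum_{x<x'}(2r_{xx'}-r_{xx'}^2)=2\langle\mathcal LX,X\rangle-O(1/m)=4-O(1/m).$$
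It follows that levels at most 3 carry squared norm $O(1/m)$ of $X\otimes X$. By (13),
$$|\mathcal J_2+\mathcal J_3|\le C^tn^{-T/2}/m=C^t\tau_t/m^2.$$

**Bound of $\mathcal J_4$.** Expanding the squares gives, for uniform $k_1\in K$ and $h_1\in H$,
$$\|P_K(F\otimes F)-\lambda\,G\otimes G\|^2=\operatorname{Var}\langle k_1F,F\rangle,$$
$$\|P_H(G\otimes G)-\lambda\,F\otimes F\|^2=\operatorname{Var}\langle h_1G,G\rangle.$$

To bound these variances, split $r\ge4$ items into cells of size $v$. Count the pairs that share a cell both before and after a uniform permutation. By Schur orthogonality in $S_r$, this count has variance at most
$$(rv/2)^2\cdot\frac2{r(r-3)}\le2v^2.$$
For the first variance, apply this with $(r,v)=(M,b)$ independently in each of the $g$ loads. For the second, apply it with $(r,v)=(N,n)$, where each pair of blocks accounts for $b^2$ pairs of positions. After normalization, the variances are at most $128g/m^2$ and $128/N^2$. Both are at most $128/(gn^2)$.

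Project the two error vectors to level 4. The first is $K$-invariant and the second is $H$-invariant, so each later projection contracts them by $C/n$. Telescoping over the $T$ projections gives
$$\mathcal J_4\le\lambda^T+T\cdot\frac{12}{n\sqrt g}\Big(\frac Cn\Big)^{T-1}\le\lambda^T+\frac{C^t\tau_t^2}{m^2\sqrt g}.$$

**Combining the bounds.** We have shown that
$$m^2\operatorname{Var}\Phi(\sigma_t)\le C^t\big(1+\tau_t+\tau_t^2/\sqrt g\big).$$
Apply Chebyshev's inequality, under both laws, to the event $\{\Phi\ge\lambda^{T/2}/2\}$. This proves the second inequality of the theorem when $\tau_t\ge1$, and that inequality is trivial otherwise.

The first inequality follows from the Cauchy–Schwarz bound
$$\big(\mathbb E\Phi(\sigma_t)\big)^2\le2\,d(t)\,\big(\mathbb E\Phi(\sigma_t)^2+\mathcal J_0\big).\qquad∎$$

### B.4 Proofs of the Corollaries

Corollary 1 follows from the two theorems, because $\tau_t=(m^{2/(2t-1)}/n)^{t-1/2}$ and $\tau_t\to0$ forces $n\to\infty$.

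For Corollary 2, put $\ell=\log m/\log n\ge1$ and $t_*=\ell+\frac12$, so that $\tau_t=n^{t_*-t}$. Let $w=L\ell/\log n$, where $L$ is a large constant depending on $p$. For large $n$, all times considered below are at most $4\ell$.

At $t=\lceil t_*+w\rceil$, we have $C^t\tau_t\le(C^4e^{-L})^\ell$. Theorem 1 then gives $d(t)\le p$ for large $n$.

For $1\le t\le t_*-w$, we have $C^t/\tau_t\le(C^4e^{-L})^\ell$. Moreover, $C^t/\sqrt g\to0$. Indeed, if $n\ge\sqrt N$ then $t$ is bounded, and otherwise $g\ge\sqrt N$ while $C^t=N^{o(1)}$. Theorem 2 then gives $d(t)>p$ for large $n$ and $g$.

Thus $t_*-w<t_{\rm mix}(p)\le\lceil t_*+w\rceil$. ∎
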